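# Sample Complexity of Group-invariant Linear Readouts: How Many Random Views Does It Take to Classify Them All?

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that sees only some transformed copies of an object may still be asked to classify every copy. When the symmetry is not built into the model, the number of random views this takes has been unknown. The best available bound is of order $\kappa^2$, where $\kappa$ is the inverse squared margin. We show that for linear readouts the worst-case answer is $\min\{\kappa^2,\kappa\sqrt{\log|G|}\}$, up to a factor $\sqrt{\log\kappa}$. For groups of polynomial size it is $\Theta(\kappa\log\kappa)$. The rate is attained by learning a pooling map from differences of views. The hard-margin support vector machine does not attain it, and can need order $\kappa^2$ views even for small abelian groups. However, it becomes exactly invariant after $O(d\log d)$ views of $d$-dimensional orbits, whatever the margin. Finally, we show that a minimum-norm Hopfield network stores all cliques of a given linear size on $v$ vertices after $O(v^2)$ examples, improving the known $O(v^4)$, and that this order is optimal for exact invariance.

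## 1 Introduction

Recognizing an object means recognizing it under transformations that one has never seen. Equivariant architectures guarantee this by construction. Other models have to acquire it from examples, through data augmentation or repeated exposure to the same object. A small average error is then not enough, because the goal is to be correct on every view.

Farrell et al. (2022) asked which labelings of group orbits a linear readout can realize. Their key observation is that orbits are linearly separable exactly when their centroids are, so only the subspace fixed by the group matters for capacity. They assume access to the whole orbit or to the group average. We study a learner that has neither and receives only random views.

Standard margin bounds give an error rate of order $\kappa/m$ from $m$ views. Ruling out every error in this way takes order $\kappa|G|$ views. Murray et al. (2026) recently removed the dependence on the group: their argument shows that order $\kappa^2$ views suffice for the hard-margin support vector machine (SVM). This leaves open whether the square is necessary, whether the SVM is the right learner, and whether the learned invariance can be exact.

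We answer these questions by treating the centroids as the quantities to be learned. Our contributions are the following:

- We determine the minimax number of views up to a factor $\sqrt{\log\kappa}$. The bounds match up to constants for groups of polynomial size and for very large groups (Theorems 1 and 2).
- We show that the SVM becomes exactly invariant after a number of views that depends on the dimension of the orbits but not on the margin (Theorem 3).
- We show that in terms of the margin the SVM can be almost quadratically suboptimal (Theorem 4).
- We find the order of the number of examples at which a Hopfield network trained on cliques becomes exactly invariant (Theorem 5).

### 1.1 Related works

The first line of related work concerns learning a symmetry from part of an orbit. Hillar & Tran (2018) and Hillar et al. (2021) observed that Hopfield networks learn all cliques from a few examples. Murray et al. (2026), the work closest to ours, proved that the sample SVM concentrates around the invariant solution and that $O(v^4\log(1/\delta))$ cliques suffice. For least squares, Klintebäck et al. (2026) found that random augmentation removes the symmetry error only at a square-root rate. Tahmasebi & Weber (2025) and Tahmasebi et al. (2026) proved that averaging enforces approximate symmetry cheaply, while exact symmetry on a sufficiently rich function space requires the entire group.

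The second line supplies our tools. Whitening by the covariance of nuisance directions is an old device (Schölkopf et al., 1998; Hatch et al., 2006). Its analysis here is related to kernel quadrature and control variates (Bach, 2017; Oates et al., 2017). A square root of entropy also governs kernel coresets, where the points are selected by discrepancy methods (Phillips & Tai, 2020). Our lower bound uses the rotation argument of Warmuth & Vishwanathan (2005). The exact invariance results use $L_1$ sampling (Talagrand, 1990; Cohen & Peng, 2015) and the link between hypercontractivity and random convex hulls (Hayakawa et al., 2023).

## 2 Problem formulation

Let $\pi$ be a continuous orthogonal representation of a compact group $G$ on $\mathbb R^N$. Its Haar average $\langle\pi\rangle$ is the orthogonal projection onto the fixed point subspace $V_0$, whose dimension is $N_0$.

There are $P$ objects with feature vectors $r^\mu$ and labels $y^\mu=\pm1$. We absorb the labels by setting $x^\mu=y^\mu r^\mu$, and we scale so that $\|x^\mu\|\le1$. The **views** of object $\mu$ are the points $\pi(g)x^\mu$, and its **centroid** is $c^\mu=\langle\pi\rangle x^\mu$. A readout $w$ is **correct** if $w\cdot x>0$ for every view $x$ of every object. A bias can be included as a constant coordinate.

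The **hard-margin solution** of a set $A$ is the shortest $w$ with $w\cdot a\ge1$ for all $a\in A$. We assume that a correct readout exists and write $w^*$ for the hard-margin solution of the set of all views. Throughout, $\kappa\ge\|w^*\|^2$, so the best margin is at least $\kappa^{-1/2}$.

The learner receives $m$ independent Haar-random views of each object, grouped by object. It is not told $\pi$, and it outputs a readout. The **SVM** outputs the hard-margin solution of the sample and ignores the grouping.

Our upper bounds allow any dependence between the samples of different objects, such as reuse of the same group elements. Our lower bounds need only one object. Adding the object $-r$ with the opposite label turns each of them into a two-class problem and merely doubles the sample. We write $C$ for absolute constants, take $\delta\in(0,1/2]$, and use natural logarithms.

## 3 Sample Complexity of Group-Generated Manifolds

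### 3.1 Reduction to centroids

We use one standard fact. If $p\ne0$ is the point of a compact convex hull $\operatorname{conv}A$ nearest the origin, then $a\cdot p\ge\|p\|^2$ on $A$, and the hard-margin solution of $A$ is $p/\|p\|^2$. The following is a quantitative form of Lemma 1 of Farrell et al. (2022).

**Lemma 1.** *The vector $w^*$ lies in $V_0$ and is the hard-margin solution of the centroids. Moreover $w^*=\sum_\mu\alpha_\mu c^\mu$, where $\alpha_\mu\ge0$, $\sum_\mu\alpha_\mu=\|w^*\|^2$, at most $N_0$ coefficients are nonzero, and $w^*\cdot c^\mu=1$ whenever $\alpha_\mu>0$.*

*Proof.* A vector that is at least $1$ on all views is at least $1$ on all centroids, by averaging. Conversely, if $w\cdot c^\mu\ge1$ for all $\mu$, then $\langle\pi\rangle w$ is at least $1$ on all views and is no longer than $w$. The two problems therefore have the same unique minimizer, which lies in $V_0$.

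By the nearest point description, $w^*$ is a nonnegative combination of centroids with $w^*\cdot c^\mu=1$. Carathéodory's theorem for cones leaves at most $N_0$ of them. Taking the inner product with $w^*$ gives $\sum_\mu\alpha_\mu=\|w^*\|^2$. ∎

### 3.2 Learned pooling

The mean of $m$ views estimates a centroid with error of order $m^{-1/2}$. The required accuracy is of order $1/\kappa$, and this is where $\kappa^2$ comes from. We can do better because the difference of two views of one object is orthogonal to $V_0$. Shrinking along such differences leaves the centroid unchanged and removes noise.

Put $n=\lfloor m/3\rfloor$, $L=\log(64Pn/\delta)$ and $\lambda=20L/n$. For each object, split $3n$ of its views into $x_j,x_j',x_j''$ for $j\le n$, and compute

$$
\hat\Sigma=\frac1{2n}\sum_{j}(x_j'-x_j'')(x_j'-x_j'')^\top,\qquad
\hat\Pi=\lambda(\hat\Sigma+\lambda I)^{-1},\qquad
\hat c=\hat\Pi\,\bar x,
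$$

where $\bar x=\frac1n\sum_jx_j$. **Learned pooling** outputs the hard-margin solution $\hat w$ of the $P$ points $\hat c^\mu$. It runs in polynomial time and needs neither $G$ nor $\kappa$.

We need two concentration estimates, which are proved in Appendix A.1.

**Lemma 2.**

*(a) Let $\zeta_1,\dots,\zeta_n$ be i.i.d. vectors with $\|\zeta_j\|^2\le2$ and $\mathbb E\zeta_j\zeta_j^\top=\Sigma$, where $\operatorname{Tr}\Sigma\le1$. Each of the two inequalities*

$$
\pm\Big(\frac1n\sum_j\zeta_j\zeta_j^\top-\Sigma\Big)\preceq\frac12(\Sigma+\lambda I)
$$

*fails with probability at most $\delta/(8P)$.*

*(b) For independent, bounded, centered real variables $X_j$ and all $\tau,V>0$,*

$$
\Pr\Big(\Big|\sum_jX_j\Big|\ge\tau\ \text{ and }\ \sum_j(X_j^2+\mathbb EX_j^2)\le V\Big)\le2e^{-\tau^2/(2V)}.
$$

Let $M$ be the size of a smallest set of views that comes within distance $1/(16\kappa)$ of every view. For a finite group, $M\le P|G|$.

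**Theorem 1.** *Suppose that*

$$
m\ge C\min\Big\{\kappa\sqrt{\log\tfrac{2P\kappa}\delta\,\log\tfrac{2PM}\delta},\ \ \kappa^2\log\tfrac{2P}\delta\Big\}.
$$

*Then with probability at least $1-\delta$, learned pooling returns $\hat w$ with $\|\hat w\|\le\|w^*\|$ and $\hat w\cdot x\ge3/4$ for every view $x$.*

*Proof.* Consider one object. Write $z_j=x_j-c$, and let $\bar z$ be the mean of the $z_j$. These vectors are centered, lie in $V_0^\perp$, and have norm at most $1$. The matrix $\hat\Pi$ satisfies $0\preceq\hat\Pi\preceq I$, fixes $V_0$ pointwise, and preserves $V_0^\perp$. The estimation error is therefore

$$
e:=\hat c-c=\hat\Pi\bar z\in V_0^\perp,\qquad \|e\|\le\|\bar z\|\le1 .
$$

We first show that with probability at least $1-\delta$,

$$
|x\cdot e^\mu|\le\eta:=\frac1{8\kappa}\qquad\text{for all views }x\text{ and all }\mu. \tag{1}
$$

By the bounded differences inequality, $\|\bar z^\mu\|\le(1+\sqrt{2\log(P/\delta)})/\sqrt n$ for all $\mu$, with probability at least $1-\delta$. This proves (1) when $n\ge C_1\kappa^2\log(2P/\delta)$ for a suitable $C_1$.

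Otherwise $L=O(\log(2P\kappa/\delta))$. If $C$ is large enough, the hypothesis then gives

$$
n^2\ge200\,(16\kappa)^2\,L\log(4PM/\delta). \tag{2}
$$

Let $\Sigma=\mathbb Ez_jz_j^\top$ and $S=\frac1n\sum_jz_jz_j^\top$. Apply Lemma 2(a) to $(x_j'-x_j'')/\sqrt2$ and to $z_j$. Outside an event of probability $\delta/4$, every object satisfies

$$
\Sigma+\lambda I\preceq2(\hat\Sigma+\lambda I),\qquad S\preceq\tfrac32(\Sigma+\lambda I). \tag{3}
$$

Fix a view $x$ of any object and put $u=\hat\Pi x$. We have

$$
u^\top(\hat\Sigma+\lambda I)u=\lambda^2x^\top(\hat\Sigma+\lambda I)^{-1}x\le\lambda ,
$$

so (3) implies $u^\top(S+\Sigma)u\le5\lambda$. Conditionally on $\hat\Sigma$, the variables $X_j=u\cdot z_j$ are independent and centered, and their mean is $x\cdot e$. Lemma 2(b) with $V=5n\lambda$ gives

$$
\Pr\big(|x\cdot e|\ge\tfrac1{16\kappa}\text{ and (3) holds}\big)\le2\exp\Big(-\frac{n^2}{200(16\kappa)^2L}\Big)\le\frac\delta{2PM},
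$$

where the last step is (2). Take a union bound over the $P$ objects and the $M$ views that define $M$. Passing to a nearby view costs at most $1/(16\kappa)$, since $\|e\|\le1$. This proves (1).

Now assume (1). Since $\bar x$ is an average of views,

$$
\|e\|^2=\bar z^\top\hat\Pi^2\bar z\le\bar z^\top\hat\Pi\bar z=\bar x\cdot e\le\eta
$$

for each object. Let $\hat p$ be the point of $\operatorname{conv}\{\hat c^\mu\}$ nearest the origin. Write $\hat p=p+\tilde e$, with $p\in\operatorname{conv}\{c^\mu\}$ and $\tilde e\in\operatorname{conv}\{e^\mu\}$. These two parts are orthogonal, so Lemma 1 gives

$$
\|\hat p\|^2\ge\|p\|^2\ge\|w^*\|^{-2}\ge1/\kappa .
$$

For a view $x$ of object $\nu$,

$$
x\cdot\hat p=c^\nu\cdot p+x\cdot\tilde e=\hat c^\nu\cdot\hat p-e^\nu\cdot\tilde e+x\cdot\tilde e\ge\|\hat p\|^2-2\eta\ge\tfrac34\|\hat p\|^2 .
$$

Both claims follow because $\hat w=\hat p/\|\hat p\|^2$. ∎

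**Remark:** The theorem covers continuous groups. For a fixed compact Lie group with $\Lambda$-Lipschitz orbit maps, $\Lambda\ge1$, we have $\log M=O(\log(2P\Lambda\kappa))$. Hence $O(\kappa\log(2P\Lambda\kappa/\delta))$ views suffice, in any dimension.

### 3.3 The minimax number of views

Let $m^*(\kappa,\Gamma)$ be the least $m$ for which some learner is correct with probability at least $3/4$ on every instance with $P\le2$, $|G|\le\Gamma$ and $\|w^*\|^2\le\kappa$. The dimension is unrestricted.

**Theorem 2.** *For all sufficiently large $\kappa$ and all $\Gamma\ge\kappa$,*

$$
C^{-1}\min\big\{\kappa^2,\ \kappa\log\kappa+\kappa\sqrt{\log\Gamma}\big\}\ \le\ m^*(\kappa,\Gamma)\ \le\ C\min\big\{\kappa^2,\ \kappa\sqrt{\log\kappa\,\log\Gamma}\big\}.
$$

In particular, $m^*=\Theta(\kappa\log\kappa)$ when $\Gamma$ is polynomial in $\kappa$, and $m^*=\Theta(\kappa^2)$ when $\log\Gamma\ge\kappa^2$. The proof uses two lemmas.

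**Lemma 3.** *Suppose that with probability at least $3/4$ the span of the sample contains no correct readout. Then every learner, randomized or not, succeeds with probability at most $5/8$ on some rotated copy of the instance.*

*Proof.* Rotate the instance by an independent Haar-random orthogonal matrix $Q$. Let $X$ be the unrotated sample, and let $R$ fix $\operatorname{span}X$ and negate its orthogonal complement. The pairs $(X,Q)$ and $(X,QR)$ have the same law, and both present the learner with the data $QX$.

Let $w$ be the learner's output on these data. It succeeds in the first case if $Q^\top w$ is correct for the unrotated instance, and in the second if $RQ^\top w$ is. If both are correct, so is their mean, which lies in $\operatorname{span}X$. Twice the success probability is therefore at most $1+1/4$. Some fixed $Q$ does no better than the average. ∎

The next lemma is a standard Kashin-type estimate (see Litvak et al., 2005). We include a proof in Appendix A.2.

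**Lemma 4.** *Let $\sigma_1,\dots,\sigma_n$ be independent and uniform in $\{\pm1\}^t$, with $n\le t/400$. With probability at least $1-e^{-t/50}$, every $a\in\mathbb R^n$ satisfies $\|\sum_ja_j\sigma_j\|_1\ge t\|a\|/8$.*

Our hard instances have a common form. Take a representation without nonzero fixed vectors and the orbit of a unit vector $z$ in it. Append one trivial coordinate, and use the views

$$
x=\big(\kappa^{-1/2},\ \sqrt{1-1/\kappa}\;z\big),\qquad\kappa\ge2. \tag{4}
$$

Then $\|x\|=1$ and $\|w^*\|^2=\kappa$. For $w=\sum_ja_jx_j$ in the span of the sample, put $\hat z=\sum_ja_jz_j$. The average of $w\cdot x$ over all views is $\sum_ja_j/\kappa$, so a correct $w$ can be scaled to have $\sum_ja_j=1$. With this scaling $w\cdot x=1/\kappa+(1-1/\kappa)\,\hat z\cdot z$, and thus

$$
\hat z\cdot z<-2/\kappa\quad\Longrightarrow\quad w\cdot x<0. \tag{5}
$$

*Proof of Theorem 2.* The upper bound is Theorem 1. Section 4.1 gives the lower bound $C^{-1}\kappa\log\kappa$. This proves the theorem when $\log_2\Gamma\le\log^2\kappa$, so assume otherwise and set

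$$
t=\Big\lfloor\min\{\kappa^2,\tfrac12\log_2\Gamma\}\Big\rfloor,\qquad b=\lfloor\kappa/\sqrt t\rfloor .
$$

Let $G=Z_b\times Z_2^t$ act on $\mathbb R^b\otimes\mathbb R^t$ by cyclic shifts of the $b$ blocks and sign changes within blocks. Use (4) with the orbit

$$
z=e_i\otimes\sigma/\sqrt t,\qquad i\le b,\quad\sigma\in\{\pm1\}^t .
$$

For large $\kappa$ we have $|G|\le\kappa\sqrt\Gamma\le\Gamma$ and $t\ge2400\log(8b)$.

Let $m\le bt/800$. By Chernoff's bound, a given block receives more than $t/400$ samples with probability at most $e^{-t/2400}$. Condition on the blocks of the samples and apply Lemma 4 within each block. With probability at least $1-2be^{-t/2400}\ge3/4$, every block has at most $t/400$ samples and satisfies that lemma.

Take any coefficients with $\sum_ja_j=1$. In some block $i$ they sum to at least $1/b$, so their Euclidean norm in that block is at least $20/(b\sqrt t)$. Choose the view in block $i$ whose signs oppose those of $\hat z$. Then

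$$
\hat z\cdot z=-\frac1t\Big\|\sum_{j\text{ in block }i}a_j\sigma_j\Big\|_1\le-\frac{2.5}{b\sqrt t}<-\frac2\kappa .
$$

By (5), the span of the sample contains no correct readout. Lemma 3 gives $m^*>bt/800\ge\kappa\sqrt t/1600$. Together with the bound from Section 4.1, this is the claim. ∎

### 3.4 Exact invariance

Let $d\ge1$ bound the dimension of the affine hull of each orbit. The following consequence of the $L_1$ sampling method of Talagrand (1990) and Cohen & Peng (2015) is proved in Appendix A.3.

**Lemma 5.** *If $m\ge Cd\log(2d/\delta)$, then with probability at least $1-\delta$ the centroid of an orbit lies in the convex hull of $m$ random views.*

**Theorem 3.** *If $m\ge Cd\log(2dN_0/\delta)$, then with probability at least $1-\delta$ the SVM returns exactly $w^*$. In particular, it is $G$-invariant and correct on every view.*

*Proof.* Apply Lemma 5 to the at most $N_0$ objects with $\alpha_\mu>0$ in Lemma 1. With probability at least $1-\delta$, each of their centroids is a convex combination of sampled views. Any $w$ that satisfies the sampled constraints then has $w\cdot c^\mu\ge1$ for these objects, so

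$$
w\cdot w^*\ge\sum_\mu\alpha_\mu=\|w^*\|^2 .
$$

Hence $\|w\|\ge\|w^*\|$, with equality only for $w=w^*$. Since $w^*$ satisfies the sampled constraints, it is the SVM solution. ∎

**Remark:** This is consistent with the impossibility theorem of Tahmasebi et al. (2026), which concerns averaging on spaces that contain every irreducible representation. Here $d$ can be far smaller than $|G|$, and the SVM chooses its own weights on the views through its dual variables.

## 4 Example Application: Cyclic Groups

### 4.1 The regular representation

Let $Z_b$ shift the coordinates of $\mathbb R^b$, and take one object with views $e_1,\dots,e_b$. Then $w^*=(1,\dots,1)$ and $\|w^*\|^2=b$. By the coupon collector theorem, $m\le\frac12b\log b$ draws miss some $e_i$ with probability tending to one. In that event, every vector in the span of the sample vanishes on $e_i$.

With $b=\lfloor\kappa\rfloor$, Lemma 3 gives $m^*(\kappa,\Gamma)\ge C^{-1}\kappa\log\kappa$ for all $\Gamma\ge\kappa$. Since $d=b-1$, the order $d\log d$ in Theorem 3 is also optimal.

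### 4.2 Shifts combined with rotations

We recall the argument of Murray et al. (2026) in our notation. Let $\hat w$ be the SVM solution and $\Delta=\hat w-w^*$. Let $\bar x^\mu$ now be the mean of all sampled views of object $\mu$, and put $\tilde w=\sum_\mu\alpha_\mu\bar x^\mu$. Optimality of $\hat w$ gives $\|\Delta\|^2\le-w^*\cdot\Delta$, and feasibility gives $\tilde w\cdot\Delta\ge0$. Hence

$$
\|\Delta\|\le\|\tilde w-w^*\|\le\kappa\max_\mu\|\bar x^\mu-c^\mu\| ,
$$

and $O(\kappa^2\log(2P/\delta))$ views suffice. For the SVM this dependence on $\kappa$ cannot be improved, even when the group is small.

**Theorem 4.** *There is a constant $m_0$ such that, whenever $m_0\le m<(\kappa/3200)^2$, some instance has the following properties. Its group is a product of two cyclic groups, $|G|\le m^2$, and $\|w^*\|^2=\kappa$. With probability at least $3/4$, the SVM trained on $m$ views is strictly negative on some view.*

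On the same instance, learned pooling is correct with probability $3/4$ after $O(\kappa\log\kappa)$ views.

*Proof.* Let $b=\lceil10m^{3/2}\rceil$, and choose an odd $q\ge3$ between $\sqrt m/200$ and $\sqrt m/100$. Let $Z_b\times Z_q$ act on $\mathbb R^b\otimes\mathbb R^2$ by shifting the blocks and rotating the plane through multiples of $2\pi/q$. Use (4) with the orbit of $e_1\otimes(1,0)$, which consists of a regular $q$-gon in each block. The SVM is a positive multiple of the readout associated with the point $\hat z$ of $\operatorname{conv}\{z_j\}$ nearest the origin.

Two samples in the same block, separated by the angle $2\pi l/q$, span a segment at distance $|\cos(\pi l/q)|$ from the origin. Call the pair *nearly antipodal* if $l=(q\pm1)/2$. Let $U$ be the sum of $\sec^2(\pi l/q)$ over all pairs that share a block. We need three events.

1. *No block receives three samples.* This fails with probability at most $m^3/(6b^2)\le1/600$.
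2. *$U\le m$.* For odd $q$ we have $\sum_{l=0}^{q-1}\sec^2(\pi l/q)=q^2$, so $\mathbb EU\le m^2q/(2b)\le m/2000$. The event fails with probability at most $1/2000$.
3. *Some pair is nearly antipodal.* The indicators of the different pairs are pairwise independent. Their sum has mean $m(m-1)/(bq)\ge9$ for large $m$. By Chebyshev's inequality, the event fails with probability at most $1/9$.

All three hold with probability at least $3/4$. For each occupied block, let $\rho_i>0$ be the distance from the origin to the convex hull of its samples. The blocks are orthogonal, so the total weights $A_i$ that $\hat z$ puts on them minimize $\sum_iA_i^2\rho_i^2$ subject to $\sum_iA_i=1$. Thus

$$
A_i=\frac{\rho_i^{-2}}Z,\qquad Z=\sum_i\rho_i^{-2}\le m+U\le2m .
$$

A block with a nearly antipodal pair has $\rho_i=\sin(\pi/(2q))\le2/q$. The component of $\hat z$ in that block has norm $1/(\rho_iZ)\ge q/(4m)$. Some vertex $z$ of the polygon lies within angle $\pi/3$ of the negative of this component. For that vertex,

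$$
\hat z\cdot z\le-\frac q{8m}\le-\frac1{1600\sqrt m}<-\frac2\kappa .
$$

The claim follows from (5). ∎

**Remark:** Gradient descent on the unregularized logistic loss converges in direction to the SVM (Soudry et al., 2018). Long training therefore inherits this failure.

## 5 Hopfield Networks

A Hopfield network on $n$ neurons has parameters $\theta=(W,h)$, where $W$ is symmetric with zero diagonal. We use the norm $\|\theta\|^2=\|W\|_F^2+\|h\|^2$. The network **stores** a pattern $s\in\{0,1\}^n$ if

$$
\langle\theta,u_e(s)\rangle:=(2s_e-1)(Ws+h)_e>0\qquad\text{for every neuron }e .
$$

The minimum-norm network $\hat\theta$ is the hard-margin solution of the vectors $u_e(s)$ over the training patterns. This is the learner analyzed by Murray et al. (2026), up to the sign convention.

### 5.1 Arbitrary orbits

A group of permutations of the neurons acts orthogonally on the parameters, and $g\,u_e(s)=u_{ge}(gs)$. A random pattern $gs_0$ therefore supplies one random view of each of the $n$ objects $u_e(s_0)$. Let $\theta^*$ be the hard-margin solution for the whole orbit. Theorem 3 is unaffected by scaling, and $d,N_0\le n(n+1)/2$, so we obtain the following.

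**Corollary 1.** *For any orbit that can be stored, $O(n^2\log(n/\delta))$ random patterns give $\hat\theta=\theta^*$ with probability at least $1-\delta$.*

Now let the neurons be the $n=\binom v2$ possible edges on $v$ vertices, with $G=S_v$. Every isomorphism class of graphs can be stored (Murray et al., 2026). Each is therefore learned exactly from $O(v^4\log(v/\delta))$ examples.

### 5.2 Cliques

For cliques we can determine the order of the threshold. The pattern $s_S$ is the indicator of the edges inside a $k$-element vertex set $S$. The proof is in Appendix A.4.

**Theorem 5.** *Fix $\rho\in(0,1/2)$, let $\rho\le k/v\le1-\rho$, and let $v$ be sufficiently large. Train on $m$ independent uniform $k$-cliques.*

*(a) If $m\ge C_\rho(v^2+\log(1/\delta))$, then with probability at least $1-\delta$ we have $\hat\theta=\theta^*$. In particular, all $\binom vk$ cliques are stored.*

*(b) If $1\le m\le v^2/40$, then with probability at least $1-e^{-v/C_\rho}$ the network $\hat\theta$ is not invariant.*

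## 6 Discussion and Conclusion

The centroids that determine the capacity of an invariant readout also determine how hard it is to learn. Estimating them with a learned pooling map takes a number of views nearly linear in the inverse squared margin, times the square root of the logarithm of the group size. No learner that is ignorant of the representation can do substantially better. The SVM may need far more, although it becomes exactly invariant once its sample surrounds the relevant centroids.

Three questions remain open. The bounds of Theorem 2 differ by a factor of up to $\sqrt{\log\kappa}$ for groups of intermediate size. Learned pooling uses the grouping of views by object, and we do not know whether its rate is attainable without this grouping when a class contains many objects. Finally, Theorem 5 is optimal for exact invariance, but for merely storing all cliques it gives only an upper bound.

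## A Appendix

### A.1 Concentration estimates

*Proof of Lemma 2(a).* We use the intrinsic dimension Bernstein inequality (Tropp, 2015, Theorem 7.7.1). Let $Y_j$ be independent centered symmetric matrices with $\|Y_j\|\le B$ and $\sum_j\mathbb EY_j^2\preceq D$. For $\tau\ge\|D\|^{1/2}+B/3$,

$$
\Pr\Big(\lambda_{\max}\Big(\sum_jY_j\Big)\ge\tau\Big)\le4\frac{\operatorname{Tr}D}{\|D\|}\exp\Big(-\frac{\tau^2/2}{\|D\|+B\tau/3}\Big).
$$

Put $\xi_j=(\Sigma+\lambda I)^{-1/2}\zeta_j$ and $T=\mathbb E\xi_j\xi_j^\top$. Then $\|\xi_j\|^2\le2/\lambda$, $T\preceq I$ and $\operatorname{Tr}T\le1/\lambda$. The matrices $Y_j=\pm(\xi_j\xi_j^\top-T)/n$ satisfy

$$
\|Y_j\|\le B:=\frac2{\lambda n}=\frac1{10L},\qquad\sum_j\mathbb EY_j^2\preceq BT .
$$

Let $D=BT'$, where $T'$ is $T$ with one largest eigenvalue raised to $1$. Then $\|D\|=B$ and $\operatorname{Tr}D/\|D\|\le1+1/\lambda\le2n$. The value $\tau=1/2$ is admissible, and the bound is at most $8ne^{-15L/14}\le\delta/(8P)$. ∎

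*Proof of Lemma 2(b).* This is the usual self-normalization argument (see Bercu & Touati, 2008). For all real $y$ we have $e^{y-y^2/2}\le1+y+y^2/2$. Consequently, for all real $s$,

$$
\mathbb E\exp\Big(s\sum_jX_j-\frac{s^2}2\sum_j(X_j^2+\mathbb EX_j^2)\Big)\le1 .
$$

Apply Markov's inequality with $s=\pm\tau/V$. ∎

### A.2 Random sign matrices

*Proof of Lemma 4.* Let $\xi_1,\dots,\xi_t\in\{\pm1\}^n$ be the rows of the matrix with columns $\sigma_j$, and let $\phi(y)=\min\{|y|,1\}$. For a unit vector $a$, the variable $\xi\cdot a$ has second moment $1$ and fourth moment at most $3$. Hölder's inequality gives $\mathbb E|\xi\cdot a|\ge3^{-1/2}$. Since $\phi(y)\ge|y|-y^2/4$, we obtain $\mathbb E\phi(\xi\cdot a)\ge0.327$.

Set

$$
Z=\sup_{\|a\|=1}\Big(\mathbb E\phi(\xi\cdot a)-\frac1t\sum_l\phi(\xi_l\cdot a)\Big).
$$

With independent random signs $\varepsilon_l$, symmetrization and contraction give

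$$
\mathbb EZ\le2\,\mathbb E\Big\|\frac1t\sum_l\varepsilon_l\xi_l\Big\|\le2\sqrt{n/t}\le0.1 .
$$

Changing one row changes $Z$ by at most $1/t$, so $\Pr(Z>0.2)\le e^{-t/50}$. Outside this event, $\frac1t\sum_l|\xi_l\cdot a|\ge0.127>1/8$ for all unit $a$. ∎

### A.3 The convex hull of random views

*Proof of Lemma 5.* Center the orbit. Let $z$ be a random point of it, with covariance $\Sigma$. We may assume that $\Sigma$ has rank exactly $d$. Put $K(z,z')=z^\top\Sigma^+z'$.

Since $\Sigma$ commutes with $\pi$, the value $K(z,z)$ is constant on the orbit, and it equals its mean $d$. Hence $|K|\le d$ and $\mathbb E_{z'}K(z,z')^2=d$. Every linear function $f$ satisfies $f(z')=\mathbb E_zf(z)K(z,z')$, and so $\|f\|_\infty\le d\|f\|_1$ on the orbit.

Suppose the origin is outside the convex hull of the sample. Then some linear $f$ with $\|f\|_1=1$ is positive on the sample. Its negative part $f_-$ has mean $1/2$, because $\mathbb Ef=0$. Therefore

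$$
Z:=\sup_{\|f\|_1\le1}\Big|\mathbb Ef_--\frac1m\sum_jf_-(z_j)\Big|\ge\frac12 .
$$

Let $p=2+\log(d/\delta)$, and put $Y(z)=\frac1m\sum_j\varepsilon_jK(z,z_j)$ with independent random signs. For $\|f\|_1\le1$, Hölder's inequality gives

$$
\Big|\frac1m\sum_j\varepsilon_jf(z_j)\Big|=|\mathbb E_zf(z)Y(z)|\le d^{1/p}\big(\mathbb E_z|Y(z)|^p\big)^{1/p}.
$$

For fixed $z$, the summands of $mY(z)$ are independent and centered, have variance $d$, and are bounded by $d$. Apply symmetrization and contraction to $p$th moments (Ledoux & Talagrand, 1991, Lemma 6.3 and Theorem 4.12), followed by Fubini's theorem and Bernstein's inequality:

$$
(\mathbb EZ^p)^{1/p}\le4d^{1/p}\big(\mathbb E\,\mathbb E_z|Y(z)|^p\big)^{1/p}\le C\Big(\sqrt{\frac{pd}m}+\frac{pd}m\Big).
$$

If $m$ is a sufficiently large multiple of $pd$, the right side is at most $1/(2e)$. Then $\Pr(Z\ge1/2)\le e^{-p}\le\delta$. ∎

### A.4 Cliques

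Orbits of cliques can be stored with a small norm. Give weight $\omega=2/(k-3)$ to adjacent edges and weight $0$ to disjoint edges, and set every bias to $-1-(k-1)\omega$. The field $(Ws_S+h)_e$ equals $1$ when $|e\cap S|=2$, equals $-1$ when $|e\cap S|=1$, and is at most $-1$ otherwise. Hence

$$
\|\theta^*\|^2=O_\rho(v^2). \tag{6}
$$

*Proof of Theorem 5(a).* We use two published results.

- A polynomial $f$ of degree at most two on a slice of the Boolean cube with density in $[\rho/2,1-\rho/2]$ satisfies $\|f\|_4\le A\|f\|_2$, where $A$ depends only on $\rho$ (Lee & Yau, 1998; see Filmus, 2016).
- For a family of VC dimension $D$, a sample of size $C\varepsilon^{-1}(D\log(2/\varepsilon)+\log(1/\delta))$ meets every member of measure at least $\varepsilon$, with probability at least $1-\delta$ (Blumer et al., 1989).

If such a polynomial $f$ is centered and nonzero, then $\|f\|_1\ge\|f\|_2/A^2$ by Hölder's inequality. Also $\|f\|_1/2=\mathbb Ef_-\le\|f\|_2\Pr(f<0)^{1/2}$. Thus $\Pr(f\le0)\ge1/(4A^4)$, and this holds for $f=0$ as well.

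Fix an edge $e$ and a subset $\tau$ of its two endpoints. The event $S\cap e=\tau$ has probability bounded below in terms of $\rho$. Conditionally on it, $S\setminus e$ is uniform on a slice, and an affine function of $s_S$ is a polynomial of degree at most two. Consider the sets

$$
\{S:\ S\cap e=\tau,\ f(s_S)\le0\},
$$

where $f$ is affine with conditional mean zero. They have measure at least some $\varepsilon_\rho>0$, and they form a family of VC dimension at most $n+1$. By a union bound over the $4n$ pairs $(e,\tau)$, a sample of size $C_\rho(v^2+\log(1/\delta))$ meets all these sets with probability at least $1-\delta$.

In that event, the separation theorem places $\mathbb E[s_S\mid S\cap e=\tau]$ in the convex hull of the sampled patterns with $S\cap e=\tau$. On those patterns the sign $2s_e-1$ is constant, so $u_e(s)$ is affine in $s$. Hence $\mathbb E[u_e(s_S)\mid S\cap e=\tau]$ is a convex combination of sampled constraint vectors.

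The centroid of each object $u_e(s_0)$ is a mixture of these conditional means. It therefore lies in the convex hull of the sampled constraint vectors. The proof of Theorem 3 now gives $\hat\theta=\theta^*$. ∎

*Proof of Theorem 5(b).* An invariant $\hat\theta$ would satisfy the constraints of every clique and have norm at most $\|\theta^*\|$. It would thus equal $\theta^*$. We show that $\theta^*$ is not optimal for the sample.

By invariance, $W^*$ has one value $\omega_1$ on adjacent edges and another value $\omega_0$ on disjoint edges, and the bias is constant. If $\omega_1=\omega_0$, comparing the constraints of an edge inside a clique and an edge outside it gives $\omega_0\le-2$. This contradicts (6), so $\omega_1\ne\omega_0$. With $B$ the vertex–edge incidence matrix,

$$
W^*=(\omega_1-\omega_0)B^\top B+\omega_0\mathbf 1\mathbf 1^\top-(2\omega_1-\omega_0)I. \tag{7}
$$

Choose disjoint vertex sets $I_1,I_2,I_3$ of size $\ell=\lfloor v/3\rfloor$. The restriction of $s_S$ to the edges between $I_1$ and $I_2$ is a matrix $aa'^\top$, where $a$ and $a'$ are the indicators of $S$ on $I_1$ and $I_2$. We claim that any subspace $U$ of matrices with $\dim U<\ell^2/4$ satisfies

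$$
\Pr(aa'^\top\in U)\le2(v+1)(1-\rho)^{\ell/2}. \tag{8}
$$

Let $U_a=\{a':aa'^\top\in U\}$, and let $F$ be the span of all $a$ with $\dim U_a\ge\ell/2$. A basis of $F$ chosen among these vectors gives a direct sum of subspaces $a\otimes U_a$ inside $U$. Hence $\dim F<\ell/2$.

Suppose first that vertices enter $S$ independently with probability $k/v$. In a subspace of dimension $r$, some $r$ coordinates determine the rest. The vector $a$ or $a'$ therefore lies in it with probability at most $(1-\rho)^{\ell-r}$ (Odlyzko, 1988). Apply this to $a\in F$, and then to $a'\in U_a$ when $a\notin F$. Conditioning on $|S|=k$ costs a factor of at most $v+1$, since $k$ is the mode of $|S|$. This proves (8).

Let $U_0$ be spanned by the indicators of the rows and columns. For large $v$ we have $m+2\ell<\ell^2/4$. Apply (8) to each sample in turn, with $U$ spanned by $U_0$ and the earlier samples. With probability at least $1-e^{-v/C_\rho}$, the restricted patterns are linearly independent modulo $U_0$, both on $I_1\times I_2$ and on $I_1\times I_3$.

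Fix two vertices $i,i'\in I_1$. By this independence, there is a vector $\xi$ supported on $I_1\times I_2$ that is orthogonal to every training pattern and has prescribed row and column sums $B\xi=e_i-e_{i'}$. In particular $\mathbf 1\cdot\xi=0$. Choose $\xi'$ on $I_1\times I_3$ in the same way.

The matrix $\Delta=\xi\xi'^\top+\xi'\xi^\top$ is symmetric and annihilates every training pattern. Its diagonal is zero because the supports of $\xi$ and $\xi'$ are disjoint. By (7),

$$
\langle W^*,\Delta\rangle_F=2(\omega_1-\omega_0)\,B\xi\cdot B\xi'=4(\omega_1-\omega_0)\ne0 .
$$

Adding a small multiple of $\Delta$ of the appropriate sign to $W^*$ preserves all sampled constraints and lowers the norm. Hence $\hat\theta\ne\theta^*$. ∎
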